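# Beyond the Death Edge: From Overlapping Fillings to Lexicographically Shortest Triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plane, the death of a cycle in the Rips filtration can be read from a minmax length triangulation. A filling by overlapping triangles can thus be traded for a triangulation without lengthening its longest edge. This paper asks whether the trade remains possible when some long edges, such as the death edges, are *pinned* and only the other edges are counted. We first give two counter-examples: the best completion may cross the relative neighborhood graph, and a modulo 2 filling may exist when no triangulation does. We then prove that a simple local condition is exact. A plane graph extends to a triangulation by edges of length at most $r$ if and only if some nonempty family of admissible empty triangles has members on both sides of each of its interior edges. This gives the optimal $r$ in time $O(n^3)$. It also gives an $O(n^4)$ algorithm for the triangulation that lexicographically minimizes the whole decreasing vector of edge lengths. For point clouds with distinct distances, this settles a problem left open by Edelsbrunner and Tan.

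## I. Introduction

A cycle of the Rips filtration dies when it is filled by a 2-chain. The triangles of this chain may overlap, even for a planar point cloud. In their work on cycle-aware dimensionality reduction, Clémot, Digne and Tierny [1] use such chains, the *cascades*, to define a loss. They also observe that in the plane, overlaps bring no advantage. Each polygon of the relative neighborhood graph (RNG) is filled at the scale where it can first be triangulated [1, Lemmas 3 and 4]. Its death edge is therefore the longest edge of a minmax length (MML) triangulation.

This observation concerns one edge per polygon, whereas the loss of [1] involves every edge of a cascade. We investigate what happens below the death edge:

> *Once the long edges are pinned, which overlapping fillings by short edges can be traded for a triangulation by short edges?*

There are two reasons to expect this question to be harder. First, a pinned long edge needs an *empty* triangle next to it, and the triangles available to different long edges may exclude one another. Second, deciding whether an arbitrary set of edges contains a triangulation is NP-complete [6], so an efficient criterion has to exploit the geometry of lengths.

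The paper contributes the following.

1. *An analysis of the pinned problem* (Sec. IV). Neither the decomposition into RNG-polygons nor the criterion by 2-chains survives pinning.
2. *An exact criterion* (Secs. V and VI). Every *two-sided* filling can be traded for a triangulation, for any pinned edges and any threshold. To our knowledge, such a statement has not been considered before.
3. *A polynomial algorithm for the entire length vector* (Sec. VII). Under the general position hypothesis of [1] (unique pairwise distances), we minimize the longest edge, then the second longest, and so on.

## II. Related work

The relevant literature concerns optimal triangulations (Sec. II-A) and their relaxations by overlapping triangles (Sec. II-B).

### A. Optimal triangulations

Edelsbrunner and Tan [2] proved that some MML triangulation contains the RNG, and derived a quadratic algorithm. They left three other length criteria open: minimum total length, maxmin length, and minimization of the entire vector of edge lengths. The first two are NP-hard [4], [5]. We know of no previous polynomial algorithm for the third. Its analogue for angles is polynomial in the absence of ties [7].

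Optimal triangulations with prescribed edges are studied in Tan's thesis [3]. The distinctive feature here is that the prescribed edges do not count in the objective. Sec. IV-A shows that inserting the RNG first is then no longer correct.

### B. Chains and relaxations

Chambers et al. [9] showed that a planar Rips complex has the same fundamental group as its projection to the plane. Koyama et al. [8] identified the birth edges of its 1-dimensional persistent homology ($\mathrm{PH}^1$), and Clémot et al. [1] the death edges. For a different order on triangles, Cohen-Steiner et al. [10] obtained Delaunay triangulations as lexicographically minimal chains.

Dantzig et al. [11] relaxed triangulations to nonnegative combinations of empty triangles. Their relaxation is exact for simple polygons, but has fractional vertices in general [12]. Discarding an edge that lacks a suitable triangle on one side is the principle of the LMT-skeleton heuristic for minimum total length [13].

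Our proof borrows two ideas from Yousefi and Young [12], the second going back to [14]: gluing overlapping triangles into one layer, and sliding cut edges to nearby vertices. Lemma 9 adapts the subgraph theorem of [2]. The main new ingredient is the treatment of long edges in Lemmas 3 to 8.

## III. Background

We fix here the notation and recall the facts used later.

### A. Geometric structures

Let $X\subset\mathbb R^2$ consist of $n\ge3$ points, no three collinear. An *edge* is a segment between two points of $X$. We call its left and right its two *banks*, and keep the word *side* for polygons. A triangle on $X$ is *empty* if it contains no other point of $X$. Triangulations use all points of $X$. The RNG consists of the edges $pq$ such that no $u\in X$ has $\max(|up|,|uq|)<|pq|$.

Let $F$ be a set of pairwise non-crossing edges, called *pinned*, which includes the convex hull edges. Its *faces* are the components of $\operatorname{conv}(X)$ after removing $X$ and the edges of $F$. Given $r>0$:

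- an edge is *short* if its length is at most $r$, and *long* otherwise;
- an edge is *admissible* if it is pinned, or if it is short and crosses no pinned edge;
- a triangle is *admissible* if it is empty and its sides are admissible;
- an *$r$-completion* of $F$ is a triangulation containing $F$ whose other edges are short.

Two polygons *overlap* if their interiors meet. An edge *cuts* a polygon if it meets its interior. No pinned edge cuts an admissible triangle. We use two elementary observations.

**(O1)** If distinct empty triangles $\sigma,\tau$ overlap, some side of $\sigma$ cuts $\tau$. If only one does, it splits $\tau$ into two parts, and $\sigma$ contains one of them. The vertices of $\tau$ in that part are then vertices of $\sigma$.

**(O2)** Two edges issued from a point $w$ that cut off the same corner of a triangle meet the two sides of that corner in the same order. Indeed, the side met last is the one whose line has $w$ strictly in the same half-plane as the triangle.

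### B. Flat discs

Glue convex polygons in a sequence, each to the next along a common side, with the two polygons on opposite banks. The result is an abstract disc $R$ with a locally isometric map to the plane, which need not be injective. Its path metric $d$ is CAT(0). Its geodesics are unique and bend only at boundary vertices of angle greater than $180^\circ$ [15], [16].

Let $v_0,\dots,v_m$ be its boundary vertices in order. Vertices of angle $180^\circ$ may be kept in this list or omitted. The following facts hold as in a simple polygon.

**(G1)** Fix $k\le m$. The geodesic triangles $v_0v_iv_{i+1}$ for $i<k$, $v_0v_kv_m$, and $v_iv_{i+1}v_m$ for $i\ge k$ tile $R$. Some may be degenerate. This tiling refines to a triangulation with vertices $v_0,\dots,v_m$.

**(G2)** Two points on the boundary of a geodesic triangle are no farther apart than the length of its longest side, by CAT(0) comparison.

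**(G3)** If a path maps into a convex polygon $C$, so does the geodesic with the same ends. Indeed, the components of the preimage of $C$ are locally convex, hence convex.

**(G4)** For $i<j$, the geodesics $v_0v_j$ and $v_iv_m$ meet, so
$$d(v_0,v_i)+d(v_j,v_m)\le d(v_0,v_j)+d(v_i,v_m).$$

## IV. Analysis of the pinned problem

The planar results of [1] rest on two principles: RNG edges need not be crossed, and 2-chains are as good as triangulations. Both fail after pinning.

### A. Counter-example for the RNG decomposition

Consider the points
$$a=(0,0),\quad b=(200,0),\quad w=(101,-172),$$
$$x=(120,130),\quad y=(80,90),\quad z=(10,11),$$
whose distances are listed in Appendix B. The hull is $awbxy$. The only RNG-polygon is $awbyz$, and its death edge is $ab$.

Pin the hull and $ab$. There are three completions. Each adds $az$, $yz$, and one of the pairs
$$\{ax,xz\},\qquad\{bz,xz\},\qquad\{bz,by\}.$$
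Since $|xz|<|ax|<|bz|$, the first is the only one that minimizes the longest new edge. It crosses $by$, which belongs to the RNG and even to the minimum spanning tree.

All edges crossing $ab$ are longer than $ab$. Hence this completion is also the lexicographically shortest triangulation of the six points.

### B. Counter-example for 2-chains

Let $b=(0,0)$, $a=(-80,70)$, $z=(-76,71)$ and $y=(-10,90)$. Let $d,z',x$ be the mirror images of $a,z,y$ in the vertical axis. Pin the hull $abdxy$ and take $r=100$. The chain
$$abx+bdy+bxy+(axz+xyz+ayz)+(dyz'+xyz'+dxz')$$
consists of admissible triangles, and its boundary modulo 2 is the hull.

However, $aby$ contains $z$, and $bz$ is long. It follows that $abx$ is the only admissible triangle on $ab$. Symmetrically, $bdy$ is the only one on $bd$. These two triangles overlap, so there is no $r$-completion.

## V. Two-sided fillings

In the last example, the two triangles on $bx$ cancel modulo 2 although they lie on the same bank. The following notion excludes this kind of fold.

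### A. Formulation

A *two-sided filling* is a nonempty set $\mathcal K$ of empty triangles such that every side of a member, unless it is a hull edge, is a side of at least one member on each of its banks.

**Theorem 1.** *For every $F$ and $r$, an $r$-completion exists if and only if there is a two-sided filling made of admissible triangles.*

The triangles of an $r$-completion form such a filling. The converse is proved in Sec. VI.

### B. Relation to 2-chains

Suppose that a *nonnegative* real combination of counterclockwise admissible triangles has the hull as its boundary. Each interior edge then receives equal weights from its two banks, so the support is two-sided. By Theorem 1, an $r$-completion exists.

Thus the passage from chains to triangulations in [1] survives pinning if coefficients modulo 2 are replaced by nonnegative ones. Equivalently, the linear program of [11], restricted to admissible triangles, is feasible only if it has an integral solution.

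## VI. From fillings to triangulations

We pin more and more short edges until $F$ is connected, repairing the filling at each step. An $r$-completion of the enlarged set is also an $r$-completion of the original one.

### A. Re-tiling along a pinned edge

The intermediate fillings may have vertices outside $X$. A *patchwork* for $F$ is a finite set of convex polygons, called *cells*, such that:

- the interior of each cell lies in a face, and each face contains such an interior;
- a point of $X$ belonging to a cell is a vertex of that cell;
- every side of a cell that is not contained in a pinned edge is also a side of a cell on its other bank.

We can *walk* along a generic polygonal path in a face: whenever the path leaves the current cell, we move to a cell on the other bank of the side just crossed. Hence the cells cover $\operatorname{conv}(X)$. Walking across the whole hull shows likewise that a two-sided filling by admissible triangles is a patchwork.

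When new edges are pinned, we cut all cells along them. The pieces form a patchwork for the enlarged set, with new vertices that we remove as follows.

Fix a pinned edge $pq$ and a bank. A cell on this bank is *touching* if it has a vertex interior to $pq$. A *spoke* is a side that starts at such a vertex and is not contained in $pq$. A touching cell has one spoke toward $q$ unless it contains $q$, and similarly for $p$.

Crossing the spoke toward $q$ leads to another touching cell. From one spoke to the next, either the foot advances or the spoke turns toward $q$, so this process ends. Every touching cell therefore belongs to a *row*: a sequence of touching cells from $p$ to $q$ in which consecutive cells share a spoke.

Gluing a row gives a flat disc, its *row polygon*. Its boundary consists of the base $pq$, whose interior vertices we omit, and of *outer sides* $v_iv_{i+1}$, where $v_0=p$ and $v_m=q$.

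**Lemma 1.** *Triangulate every row polygon on its vertices $v_i$, and replace the touching cells by all the resulting triangles. The result is a patchwork with no touching cell on this bank of $pq$.*

*Proof.* The interior of a row polygon maps into a face, and only its vertices $v_i$ can map to $X$. This gives the first two conditions.

Consider a side of a touching cell that is neither a spoke nor contained in $pq$. It is an outer side of some row polygon, so it remains the side of a cell on the same bank. All other new sides are the base or diagonals of row polygons, and each diagonal has a triangle on both banks. ∎

**Lemma 2.** *Given a patchwork of admissible triangles, we can pin short edges so that such a patchwork still exists and every admissible triangle with at least two long sides is a face.*

*Proof.* Let $abd$ be admissible, with $ba$ and $bd$ long and $ad$ not pinned. Then $ad$ is short. Pin it and apply Lemma 1 on both banks.

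A side that crosses $ad$ enters the empty triangle $abd$ and cannot cross its pinned sides. It is therefore a short edge $bv$. On the bank of $b$, every row polygon is thus $abd$ itself.

On the other bank, $|bv|<|ba|$ and $|bv|<|bd|$ give
$$\angle avd=\angle avb+\angle bvd>\angle bav+\angle bdv>\angle dav+\angle adv=180^\circ-\angle avd.$$
So all vertices of the row polygons lie in the disc with diameter $ad$, and the new sides are short. Repeat as long as possible. ∎

### B. Choosing a triangle on each long edge

Let $\mathcal K$ be a patchwork given by Lemma 2. A *bar* is a long pinned edge $ab$ together with a bank, inside the hull, whose adjacent face is not an empty triangle. An *option* of this bar is a point $x$ such that $abx$ is an admissible triangle on that bank.

By Lemma 2, the *legs* $ax$ and $bx$ are short. The base $ab$ is thus the longest side. Consequently, **the apex angle exceeds $60^\circ$ and the base angles are acute**. An admissible edge that cuts $abx$ meets both legs and avoids $x$, though it may end at $a$ or $b$.

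We compare options through the convex function
$$\lambda(u)=|au|+|ub|.$$
Two options $u,u'$ are *adjacent* if $\operatorname{conv}(a,b,u,u')$ contains no other point of $X$. We say that $u'$ *descends* to $u$ if they are adjacent and
$$\langle\nabla\lambda(u),\,u'-u\rangle>0.$$
By convexity, this implies $\lambda(u)<\lambda(u')$.

Let $x\ne x'$ be options. Neither lies in the triangle of the other. Up to exchanging $a$ and $b$, the leg $ax'$ therefore crosses $bx$ at a point $\xi$. We call the triangle $N=x\xi x'$ their *notch*. Their *hull path* $x=u_0,u_1,\dots,u_k=x'$ is the part of the boundary of $\operatorname{conv}(X\cap N)$ that faces $\xi$.

**Lemma 3.** *The points $u_i$ are options, and consecutive ones are adjacent. If $x$ does not descend to $u_1$, then $u_{i+1}$ descends to $u_i$ for all $1\le i<k$.*

*Proof.* The three corners of $N$ are within distance $r$ of both $a$ and $b$. Hence so is every $u_i$.

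The polygon $W=au_0\cdots u_kb$ is the union of $abx$, $abx'$ and the pocket between $\xi$ and the hull path. Its interior contains no point of $X$. A pinned edge cutting $W$ would have to enter and leave the pocket through the hull path, which contradicts the convexity of $\operatorname{conv}(X\cap N)$.

The line $u_iu_{i+1}$ has $\xi$ in one open half-plane, and $x,x'$ in the opposite closed one. So $a$ and $b$ lie in the same open half-plane as $\xi$. Thus $W$ is star-shaped from $a$ and from $b$, and contains $\operatorname{conv}(a,b,u_i,u_{i+1})$. This proves the first statement.

For $1\le i<k$, the rays from $u_i$ to $u_{i-1},a,b,u_{i+1}$ occur in this cyclic order, with all gaps less than $180^\circ$. One of them therefore has a positive inner product with $\nabla\lambda(u_i)$. The rays to $a$ and $b$ do not. Hence $u_{i-1}$ or $u_{i+1}$ descends to $u_i$. Since two options cannot descend to each other, the second statement follows by induction on $i$. ∎

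The next lemma shows that a descent never creates a conflict with another bar.

**Lemma 4.** *Suppose that $u'$ descends to $u$. If an option triangle $\sigma$ of another bar overlaps $abu$, then it overlaps $abu'$.*

*Proof.* Assume that the convex quadrilateral is $abuu'$, in this order. The vector $-\nabla\lambda(u)$ bisects $\angle aub$, so the descent gives
$$\angle u'ub>90^\circ+\tfrac12\angle aub>120^\circ.$$

Suppose that $\sigma$ overlaps $abu$ but not $abu'$. Then it overlaps the empty triangle $\Delta=buu'$. Also $\sigma\neq\Delta$, because the longest side $bu'$ of $\Delta$ is short.

A side of $\sigma$ that cuts $\Delta$ cannot cross $bu'$, so it cuts off the corner $u$. It then crosses the admissible edge $au$, so it is not pinned. Hence it is a leg of $\sigma$. By (O1), three cases remain.

1. *One leg cuts $\Delta$, and $\sigma$ contains the corner $u$.* Then $u$ is a base vertex of $\sigma$ with an angle greater than $120^\circ$.
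2. *One leg cuts $\Delta$, and $b,u'$ are vertices of $\sigma$.* Then $bu'$ is the other leg. The apex angle lies within the angle of $\Delta$ at $b$ or at $u'$, so it is less than $60^\circ$.
3. *Both legs cut $\Delta$.* By (O2), up to a common sign, their directions from the apex are positive combinations of $u-u'$ and $b-u$. The apex angle is then at most $180^\circ-\angle u'ub<60^\circ$.

Each case contradicts the angle bounds for option triangles. ∎

For each bar, let $\mathcal O$ be the set of options reached by zero or more descents from an option whose triangle is in $\mathcal K$. Walking up to the bar shows that $\mathcal O$ is nonempty. Choose $x\in\mathcal O$ minimizing $\lambda$, and call $abx$ the *cap* of the bar. The point $x$ descends to no option, so Lemma 3 gives:
$$\text{the hull path from }x\text{ to any other }x'\in\mathcal O\text{ has all its vertices in }\mathcal O.\tag{1}$$

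**Lemma 5.** *Let a side $e$ of a member of $\mathcal K$ cut the cap $abx$. Let $H$ be the closed half-plane bounded by the line of $e$ that contains $a$ and $b$. Then $H$ contains a point of $\mathcal O$.*

*Proof.* Walk along a generic segment from a point of $e$ inside $abx$ to a point of $ab$. Let $e=e_0,e_1,\dots,e_k$ be the sides crossed. Let $H_i$ be the closed half-plane of $e_i$ that contains the triangle entered, so that $H_0=H$. The last triangle is some $abx'\in\mathcal K$. If $x'\in H$, we are done.

Otherwise, let $Q$ be the interior of $\operatorname{conv}(a,b,x,x')$. Suppose that $Q\cap H$ contains no point of $X$. Whenever $Q\cap H_i$ contains no point of $X$, the edges $e_i$ and $e_{i+1}$ have their endpoints outside $Q$. They then form disjoint chords of $Q$, met in this order by the walk, so $Q\cap H_{i+1}\subset Q\cap H_i$. By induction, the interior of $abx'$ lies in $Q\cap H_k\subset H$. This contradicts $x'\notin H$.

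Hence $Q\cap H$ contains a point of $X$. In particular $x'\ne x$, and this point lies in the notch $N$. Some vertex of $\operatorname{conv}(X\cap N)$ then lies in $H$. It is on the hull path, so it belongs to $\mathcal O$ by (1). ∎

**Lemma 6.** *Let $abx$ be a cap with apex angle $\alpha$. Let an admissible edge $uv$ cut it, meeting $ax$ before $bx$ when traversed from $u$. If $uv$ does not cut $abx'$ for some $x'\in\mathcal O$, then*
$$\max(\angle axv,\ \angle bxu)>\max(\alpha,\ 180^\circ-\alpha).$$
*In particular, $\angle uxv>90^\circ$.*

*Proof.* By symmetry, assume that $ax'$ crosses $bx$ at $\xi$. Since $uv$ does not cut $abx'$, either it equals $ax'$, or it crosses $bx$ strictly between $\xi$ and $x$. In the second case it enters the pocket between $\xi$ and the hull path, where it can neither end nor cross $\xi x'$.

In both cases, $uv$ meets the hull path at a point other than $x$. Therefore
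$$\angle axv\ge\angle axu_1>\alpha.$$
By (1), $\lambda(u_1)\ge\lambda(x)$. A computation, given in Appendix A, shows that this forces $\angle axu_1>180^\circ-\alpha$. ∎

Together, Lemmas 5 and 6 give:
$$\text{if a side }uv\text{ of a member of }\mathcal K\text{ cuts a cap with apex }x,\text{ then }\angle uxv>90^\circ.\tag{2}$$

The caps were chosen independently of each other. They nevertheless fit together.

**Lemma 7.** *Caps of different bars do not overlap.*

*Proof.* Suppose that the caps $t=abx$ and $s=cdy$ overlap. Let $\alpha$ and $\beta$ be their apex angles.

We first check that Lemma 6 applies to their sides. The option $y$ is reached by descents from some $y_0$ with $s_0=cdy_0\in\mathcal K$. By Lemma 4, $s_0$ overlaps $t$. A segment from their common interior to the midpoint of $ab$ leaves $s_0$ through a side $e$. This side cuts $t$, and its line separates $s_0$ from $ab$.

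Lemma 5 gives $x'\in\mathcal O$ such that $abx'$ does not overlap $s_0$. By Lemma 4, it does not overlap $s$ either. Thus Lemma 6 applies to every side of $s$ that cuts $t$, and symmetrically to every side of $t$ that cuts $s$.

If only one leg of $s$ cuts $t$, then (O1) leaves two possibilities. Either $ab$ is a side of $s$, and the bars coincide. Or $x$ is a base vertex of $s$, and its angle is obtuse by Lemma 6. Both are impossible. So both legs of $s$ cut $t$, and likewise both legs of $t$ cut $s$.

Using (O2), choose the names so that the legs issued from $y$ meet $ax$ before $bx$. Let $yc$ be the one that meets $bx$ farther from $x$, at a point $m$. Apply Lemma 6 to $yc$ and to $xb$:
$$\max(\angle axc,\angle bxy)>\max(\alpha,180^\circ-\alpha),$$
$$\max(\angle dyb,\angle cyx)>\max(\beta,180^\circ-\beta).$$
The lemma also makes $\angle yxc$ and $\angle xyb$ obtuse. In the triangles $xyc$ and $xyb$, the angles $\angle cyx$ and $\angle bxy$ are then acute. So each maximum on the left is attained by its first term. This gives
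$$\angle bxc>\max(0,180^\circ-2\alpha),\qquad \angle cyb>\max(0,180^\circ-2\beta).$$

In particular, $m$ differs from $b$ and $c$. The angle $\angle xmy$ is an exterior angle of both $xmc$ and $ymb$. It exceeds $\angle bxc$ and $\angle cyb$, and hence exceeds $180^\circ-\alpha-\beta$. But the other two angles of the triangle $xmy$ are $\angle bxy>\alpha$ and $\angle cyx>\beta$. Its angles sum to more than $180^\circ$, a contradiction. ∎

### C. Pinning the caps

By Lemma 7, the legs of all caps can be pinned together. It remains to repair the filling around them.

**Lemma 8.** *After pinning these legs, there is a patchwork of admissible triangles in which every member with a long side is a face.*

*Proof.* Cut the members of $\mathcal K$ along the legs, and replace the pieces inside each cap by the cap itself. Set aside the caps and the members that were already faces; they will not change.

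A vertex outside $X$ is now interior to a leg of exactly one cap. We call the apex of that cap the *label* of the vertex. We maintain the following invariant for the cells not set aside.

**(C)** *Each cell lies in a convex polygon of diameter at most $r$ that also contains the labels of its vertices.*

*Initialization.* Consider the pieces of some $\tau\in\mathcal K$. Their labels are apexes of caps that overlap $\tau$.

Suppose first that $\tau$ has three short sides. Consider the three closed discs having these sides as diameters. If a cap with apex $x$ overlaps $\tau$, then by (O1), either $x$ is a vertex of $\tau$ or two sides of $\tau$ cut the cap. By (2), $x$ lies in at least two of the discs. So does each vertex of $\tau$. Any two of these points therefore share a disc, and their convex hull satisfies (C).

Otherwise, $\tau=cdy_0$ is an option triangle whose bar has a cap $cdy\neq\tau$. Choose the names so that $cy_0$ crosses $dy$. The remaining pieces of $\tau$ lie in the triangle $dyy_0$. By (2), $y$ lies in the disc with diameter $cy_0$.

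Any other cap that overlaps $\tau$ is cut by both legs of $\tau$. Otherwise, by (O1) and (2), its apex would be an obtuse base vertex of $\tau$. So its apex lies in the discs with diameters $cy_0$ and $dy_0$. Thus $y_0$, $y$ and these apexes all lie in the disc with diameter $cy_0$, and all are within distance $r$ of $d$. Their convex hull together with $d$ satisfies (C).

*Removal of the extra vertices.* Process the legs one at a time. For a leg $xb$ of a cap with apex $x$, apply Lemma 1 on the bank opposite to the cap. Triangulate each row polygon by (G1), with $v_0=x$ and $k=m$.

An outer side $v_iv_{i+1}$ belongs to a touching cell. Let $C$ be the polygon given by (C) for this cell. It contains the label $x$. We can go from $x$ along the leg to the cell, and then inside the cell to $v_i$ or $v_{i+1}$, without leaving $C$. By (G3), the sides of the geodesic triangle $v_0v_iv_{i+1}$ map into $C$. So do all the new triangles that it contains.

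We also check their labels. Those of $v_i$ and $v_{i+1}$ are in $C$. Any other vertex outside $X$ lies on some leg $\ell$, in the interior of one of the two geodesics from $v_0$. All cells at this vertex are on one bank of $\ell$, so the angle of the row polygon there is at most $180^\circ$.

The geodesic therefore runs along $\ell$. Either it covers all of $\ell$, including the apex of its cap, or it ends at a vertex interior to $\ell$, which has the same label. In both cases the label lies in $C$. Hence (C) is preserved.

At the end, all vertices belong to $X$, and the cells not set aside have diameter at most $r$. Triangulate them arbitrarily. ∎

### D. Connecting the pinned edges

The long edges are now enclosed in triangular faces, and can no longer obstruct the insertion of spanning tree edges.

**Lemma 9.** *Given a patchwork as in Lemma 8, we can pin short edges until the graph $(X,F)$ is connected, while keeping such a patchwork.*

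*Proof.* Suppose that the graph is disconnected. Among the edges that join two components and cross no pinned edge, let $pq$ be a shortest one. Pin it and cut the cells. Below, components are those of the graph before pinning.

If no side crosses $pq$, then $pq$ is itself a side, because the cells cover the hull. It is then short, and nothing needs repair. Otherwise, the outer sides of a row form a path of short admissible edges from $p$ to $q$. One of them joins two components, so $pq$ is again short.

Let a side $uv$ cross $pq$ at $\xi$, with $u$ outside the component of $p$. In a row polygon with spoke $u\xi$, the geodesic from $u$ to $p$ consists of edges that cross no pinned edge. One of them joins two components. Hence $|u\xi|+|\xi p|\ge|pq|$, that is, $|u\xi|\ge|\xi q|$. In any row polygon with spoke $v\xi$, we obtain
$$d(v,q)\le|v\xi|+|\xi q|\le|uv|\le r.$$
Symmetrically, $d(v,p)\le r$ if $u$ is outside the component of $q$. At least one of these two cases applies to every $u$.

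Now fix a row polygon. An outer side $v_iv_{i+1}$ is either incident to $p$ or $q$, or comes from a triangle $uv_iv_{i+1}$ whose two other sides cross $pq$. In either case, both its endpoints are within distance $r$ of $p$, or both are within distance $r$ of $q$.

Let $k$ be maximal such that $d(p,v_i)\le r$ for all $i\le k$. If $k<m$, then $d(p,v_{k+1})>r$, so $v_k$ and $v_{k+1}$ are within distance $r$ of $q$. The same holds for every $v_j$ with $j>k+1$. Indeed, otherwise $d(p,v_j)\le r$, and
$$d(p,v_{k+1})+d(v_j,q)>2r\ge d(p,v_j)+d(v_{k+1},q),$$
contrary to (G4).

With this $k$, all geodesic triangles in (G1) have sides of length at most $r$. By (G2), they refine into triangles with short sides. Apply Lemma 1 on both banks of $pq$, and repeat. ∎

*Proof of Theorem 1.* A two-sided filling by admissible triangles is a patchwork. By Lemmas 2, 8 and 9, we may assume that $(X,F)$ is connected. Every face is then simply connected, so each of its diagonals separates it.

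In each face, choose one triangle of the patchwork. Each of its unpinned sides cuts off a smaller region. A triangle on the other bank of that side lies in this region. Continuing recursively triangulates the face with admissible triangles. ∎

## VII. Algorithm for the entire length vector

The *length vector* of a triangulation lists its edge lengths in decreasing order. With distinct distances, a unique triangulation $T^*\supseteq F$ has the lexicographically smallest length vector. When $F$ is the hull, finding $T^*$ is the problem posed in [2].

### A. Algorithm description

A union of two-sided fillings is two-sided. Hence any set $\mathcal A$ of empty triangles has a largest two-sided subset $\operatorname{core}(\mathcal A)$, which we take to be empty if there is none. To compute it, repeatedly delete any triangle that has a non-hull side with no remaining triangle on its other bank.

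The algorithm scans the edges from longest to shortest, and keeps an edge only if the core cannot survive without it.

**Algorithm 1: Lexicographically shortest triangulation**

```text
Input:  point cloud X, pinned edges F
Output: the triangulation T*

K ← core(empty triangles with no side crossing F)
for each edge e not in F, by decreasing length:
    K' ← core(K without the triangles having e as a side)
    if K' is nonempty:
        K ← K'
    else:
        F ← F ∪ {e}
        K ← core(K without the triangles having a side crossing e)
return F
```

### B. Correctness and time performance

**Theorem 2.** *Let $M$ be the number of empty triangles of $X$.*

1. *The minimum, over all triangulations containing $F$, of the length of the longest edge outside $F$ can be computed in time $O(n^3)$.*
2. *If the pairwise distances are distinct, Algorithm 1 returns $T^*$ in time $O(n^3+nM)=O(n^4)$.*

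*Proof.* We start with the second statement. Just before an edge $e$ is examined, we claim that the following hold:

- $F$ consists of the input edges and of the edges of $T^*$ longer than $e$;
- $K$ is the core of the triangles that are admissible for $F$ at threshold $|e|$.

Both hold initially. If they hold at $e$, then $K'$ is the core of the admissible triangles at a threshold $r$ just below $|e|$.

If $K'$ is nonempty, Theorem 1 gives an $r$-completion $T$. It has the same edges longer than $e$ as $T^*$, and it omits $e$. So $e\notin T^*$, since otherwise $T$ would have a smaller length vector.

If $K'$ is empty, then $T^*$ is not an $r$-completion, so $e\in T^*$. In both cases the update preserves the claim, and the algorithm returns $T^*$.

The empty triangles can be listed in time $O(n^3)$ [17]. For each bank of each edge, store the list of its remaining triangles. Updating the core then takes constant time per deleted triangle, so all permanent deletions cost $O(M)$.

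A test with $K'$ empty pins an edge, which happens at most $3n$ times. Running such a test, undoing it and finding the edges that cross $e$ costs $O(M+n^2)$. Sorting and the initial crossing tests take time $O(n^3)$. This gives the stated bound.

For the first statement, run the same scan, deleting unpinned edges of equal length together. Stop the first time the core becomes empty. By Theorem 1, the length just deleted is the optimum. If this never happens, $F$ is already a triangulation. ∎

For points drawn uniformly from a convex body, the expectation of $M$ is $O(n^2)$ [18]. Algorithm 1 then runs in expected time $O(n^3)$.

### C. Limitations

Theorem 1 and the first part of Theorem 2 allow equal distances, but the second part does not. With ties, one must also minimize the *number* of edges of each length, which the core does not measure. We leave that case open.

The proof uses Euclidean angles, whereas the algorithm of [2] works for every norm. The running times count exact arithmetic operations, and we report no experiments.

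## VIII. Conclusion

We have determined how the link between planar fillings and triangulations extends below the death edge. Once long edges are pinned, the RNG and modulo 2 homology no longer decide whether a short triangulation exists, but two-sidedness does. A greedy deletion procedure then minimizes the entire length vector of any point cloud in general position.

Beyond ties and other norms, it would be interesting to know whether the core can be maintained without listing all empty triangles. This could bring the cost of the entire vector closer to that of its first entry.

## Appendix A. Detailed computation for Lemma 6

We prove the following statement, which Lemma 6 uses with $w=u_1$.

*Let $x,w$ be options of a bar $ab$ such that $aw$ crosses $bx$, and let $\alpha=\angle axb$. If $\lambda(w)\ge\lambda(x)$, then $\angle axw>180^\circ-\alpha$.*

*Proof.* Since $\angle axw>\alpha$, we may assume that $\alpha<90^\circ$. Scale so that $|ab|=1$, and put $\theta=180^\circ-2\alpha$.

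The base angles $A=\angle bax$ and $B=\angle abx$ are smaller than $\alpha$, and their sum is $\alpha+\theta$. Both therefore lie in $(\theta,\alpha)$. By the law of sines and the strict concavity of the sine,
$$\lambda(x)=\frac{\sin A+\sin B}{\sin\alpha}>\frac{\sin\alpha+\sin\theta}{\sin\alpha}=1+2\cos\alpha.$$

Let $b^*$ be the point on the bank of $x$ with $|ab^*|=1$ and $\angle bab^*=\theta$. The isosceles triangle $abb^*$ has angle $\alpha$ at $b$ and at $b^*$, and $|bb^*|=2\cos\alpha$. Hence $b^*$ lies on the circumcircle of $abx$. Since $\theta<A$, it lies between $b$ and $x$, so
$$\angle axb^*=180^\circ-\alpha.$$

Suppose that $\angle axw\le180^\circ-\alpha$. We have $|aw|<1$ and $0<\angle baw<A$. If $\angle baw\le\theta$, then $w$ lies in the circular sector with center $a$ and arc $bb^*$. Otherwise, $w$ lies in the triangle $ab^*x$.

At $a$ and on this arc, $\lambda$ is at most $1+2\cos\alpha<\lambda(x)$. Since $w\ne x$, convexity gives $\lambda(w)<\lambda(x)$ in both cases, a contradiction. ∎

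## Appendix B. Raw data for Sec. IV-A

The squared distances between the six points are as follows.

| | $b$ | $w$ | $x$ | $y$ | $z$ |
|---|---:|---:|---:|---:|---:|
| $a$ | 40000 | 39785 | 31300 | 14500 | 221 |
| $b$ | | 39385 | 23300 | 22500 | 36221 |
| $w$ | | | 91565 | 69085 | 41770 |
| $x$ | | | | 3200 | 26261 |
| $y$ | | | | | 11141 |

The RNG edges are $az$, $xy$, $yz$, $by$, $bw$ and $aw$. The edges crossing $ab$ are $wx$, $wy$ and $wz$. Among the other edges, the only crossing pairs are $\{ax,by\}$, $\{ax,bz\}$ and $\{by,xz\}$.
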